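# Valid and Invalid Discretisation Schemes for Partially Observed Degenerate Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the smoothest component of a hypo-elliptic diffusion is observed, parameters are commonly estimated by discretising the Stochastic Differential Equation (SDE) and integrating out the hidden components. Which schemes then give correct answers has so far been decided by case studies and simulation. We determine the high-frequency limit of the marginal maximum likelihood estimator for non-linear systems with any number of smooth layers. Each scheme multiplies the diffusion matrix by an explicit constant, which is smaller than one for Euler data augmentation with a fixed number of sub-steps. For additive noise, a second constant gives the drift bias, and we obtain necessary and sufficient conditions for consistency. For general noise, the limiting contrast contains a skewness penalty. As a result the locally Gaussian scheme, proposed in the literature as a general recipe, can be inconsistent, and higher-order corrections of its mean and covariance do not help. A change of coordinates repairs the recipe, and we prove a central limit theorem for the repaired estimator. The formulae reproduce previously published simulation results.

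## 1. Introduction

This paper determines how the choice of a time-discretisation scheme affects likelihood inference for partially observed hypo-elliptic diffusions. In this setting a convergent scheme can produce errors of order one in the estimates, however small the step-size.

### 1.1 Class of Diffusion Models

Let $r\ge2$ and $X=(X_1,\dots,X_r)\in(\mathbb R^d)^r$. We consider

$$
\begin{aligned}
dX_{k,t}&=V_k(X_{1,t},\dots,X_{k+1,t},\theta)\,dt,\qquad 1\le k<r;\\
dX_{r,t}&=V_r(X_t,\theta)\,dt+\sigma(X_t,\theta)\,dB_t .
\end{aligned}\tag{Hypo-$r$}
$$

The data are $Y_i=X_{1,i\Delta}$, $-r<i\le n$. The cases $r=2,3$ are the classes (Hypo-I) and (Hypo-II) of Iguchi, Beskos and Graham [11], with layers of equal dimension. They include the underdamped Langevin equation and the quasi-Markovian generalised Langevin equation

$$
dq=p\,dt,\qquad dp=(-\Phi'(q)+\lambda s)\,dt,\qquad ds=(-\lambda p-\gamma s)\,dt+\sigma\,dB. \tag{QGLE}
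$$

Kalman filters, particle filters, EM algorithms and data augmentation samplers all target the marginal likelihood of the data under a chosen scheme. We study its maximiser.

### 1.2 A Motivating Recipe

The following recipe is put forward in [11]. One treats the rough component by the Euler scheme and keeps the leading Gaussian term in each smooth component. Where that term has size $\Delta^{k-1/2}$, one keeps the deterministic terms up to order $\Delta^k$. The result is the *locally Gaussian scheme*.

The recipe is proved there to work for complete observations with $r=3$. For partial observations the evidence is numerical. In one experiment, a scheme with fewer drift terms returns about $(2.10,3.96)$ when the true parameter is $(2,4)$. An analytical theory for the behaviour of schemes under partial observation is left open in [11, Section 6].

### 1.3 Related Works and Objectives

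Complete observations are treated in [3, 8, 10, 11]. For partial observations with $r=2$, consistent estimators based on corrected finite differences are given in [6, 14, 16]. Information bounds on a fixed time interval are given in [5, 7]. Likelihoods of non-degenerate schemes are used in [3, 10, 11, 15], without limit theorems for the marginal maximiser.

The closest analyses of the effect of a scheme concern linear models. Pokern, Stuart and Wiberg [15] obtain a factor $2/3$ for the Euler scheme. Ferretti et al. [4] compute how the noise correlations of that scheme change under sub-sampling. The spectrum $f$ used below is classical in the theory of sampled linear systems [1, 2].

Our contributions are as follows.

1. For every scheme in a broad class, the estimated diffusion matrix converges to $\kappa$ times the true one, for an explicit $\kappa$ (Theorem 1).
2. For additive noise and Gaussian schemes, we find the limit of the drift estimator. It involves one more constant $\chi$. Consistency for all models is equivalent to $(\kappa,\chi)=(1,0)$ (Theorem 2).
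3. For general noise and schemes that are correct at leading order, we identify the limiting contrast (Theorem 3). It shows that the recipe above can be inconsistent.
4. We show that the recipe is valid after a change of coordinates, and we prove asymptotic normality (Corollary 1 and Theorem 4).

The main tool is an expansion of the non-linear marginal log-likelihood with total error $o_P(1)$, uniformly in the parameter. Expanding a filter about a Gaussian law is familiar from small-noise problems [13]. Here we control the error over an increasing horizon by positivity, without assuming filter stability.

**Table 1.** Marginal maximum likelihood from the smoothest component.

| Scheme | Result |
|---|---|
| Euler with a fixed number $M\ge r$ of sub-steps | Underestimates the noise |
| Gaussian scheme, additive noise | Consistent for all models iff $(\kappa,\chi)=(1,0)$ |
| Locally Gaussian, original coordinates | Can be inconsistent |
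| Locally Gaussian, derivative coordinates | Consistent |

Sections 2 and 3 specify the models and schemes. Section 4 contains the main results and case studies. Section 5 compares the theory with published simulations, and Section 6 concludes. Proofs are in the Appendix.

**Notation.** We set $\varepsilon=\sqrt\Delta$ and $T=n\Delta$. Matrices of size $r\times r$ act blockwise on $(\mathbb R^d)^r$, and $\iota_1,\dots,\iota_r$ is the standard basis of $\mathbb R^r$. The derivative in the last block is $\partial_r$, and $\operatorname{div}_rb=\operatorname{tr}\partial_rb$. We write $|y|_a^2=y^\top a^{-1}y$, and $\mathscr N(\cdot\,;a)$ for the centred Gaussian density with covariance $a$. The average of a function over the circle $\zeta=e^{\mathrm i\omega}$ is $\langle\cdot\rangle$.

The class $C_p^\infty$ consists of smooth functions of the state and $\theta$ whose derivatives of every order have polynomial growth, uniformly in $\theta$. A dagger denotes evaluation at the true parameter $\theta^\dagger$. Constants $c,C>0$ and $\varrho<1$ may change from line to line.

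## 2. Hypo-Elliptic SDEs in Derivative Coordinates

Let $\mathcal L$ be the generator and $\Psi_k=\mathcal L^{k-1}x_1$, $1\le k\le r$. The function $\Psi_k$ depends only on $x_1,\dots,x_k$ and $\theta$. Set $\Lambda_k=\partial_{x_k}\Psi_k$. The process $Z=\Psi(X,\theta)$ consists of the observed path and its first $r-1$ time derivatives. It solves

$$
dZ_k=Z_{k+1}\,dt\quad(k<r),\qquad dZ_r=b(Z,\theta)\,dt+a^{1/2}(Z,\theta)\,d\tilde B, \tag{2.1}
$$

where $\tilde B$ is a Brownian motion, and $b=\mathcal L\Psi_r$ and $a=\Lambda_r\sigma\sigma^\top\Lambda_r^\top$ are expressed in the variable $z$. We also define the symmetric bilinear map

$$
\Gamma(z,\theta)[y,y']=\partial^2_{x_r}\Psi_r\,[\Lambda_r^{-1}y,\Lambda_r^{-1}y'] .
$$

The law of the data depends only on $(a,b)$. In contrast, $\Gamma$ depends on the choice of hidden coordinates.

The following conditions hold throughout.

- **(C1)** The set $\Theta$ is compact and convex, with $\theta^\dagger$ in its interior. The map $\Psi(\cdot,\theta)$ is a diffeomorphism, and $V_k,\sigma,\Psi^{-1}\in C_p^\infty$. Moreover $cI\le a\le CI$.
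- **(C2)** Under $\theta^\dagger$, the process $Z$ is stationary and ergodic. Its marginal law $\nu$ has all moments.
- **(C3)** $\Delta\to0$, $T\to\infty$, and $n\Delta^p\to0$ for some $p$, as in [12].

**Remark 1.** If the coefficients involve only $z_k,\dots,z_r$, then (C2) is needed only for these blocks. The proofs are unchanged once norms of states refer to these blocks, because the linear parts of all state recursions are upper triangular.

## 3. Time-Discretisation of Hypo-Elliptic SDEs

### 3.1 Admissible Schemes

A *skeleton* is a pair $(A,S)$ of $r\times r$ matrices. Here $A$ is upper triangular with ones on the diagonal and first superdiagonal, and $S$ is positive definite with $S_{rr}=1$. With $\gamma_k(t)=(1-t)^{r-k}/(r-k)!$, the *exact skeleton* is

$$
A^\circ_{kl}=\frac1{(l-k)!}\quad(l\ge k),\qquad S^\circ_{kl}=\int_0^1\gamma_k\gamma_l\,dt .
$$

We transport any scheme to the coordinates $z=\Psi(x,\theta)$, which leaves the law of the observations unchanged. The normalised increment of a step $z\to z'$ is

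$$
w=D^{-1}z'-AD^{-1}z,\qquad D=\operatorname{diag}(\varepsilon^{2r-1},\dots,\varepsilon^3,\varepsilon).
$$

**Definition.** A scheme is *admissible* with skeleton $(A,S)$ if $w$ has a sub-probability density $q(w\,|\,z)$ with the following properties, for some $\delta_0>0$ and uniformly in $\theta$ and small $\varepsilon$.

- **(S1)** For $|z|\le\varepsilon^{-\delta_0}$, the density has mass one. For every $m$ and $|z|,|w|\le\varepsilon^{-\delta_0}$,
$$
\log q(w\,|\,z)=\log\mathscr N(w;S\otimes a)+\sum_{k=1}^m\varepsilon^kP_k(w;z,\theta)+O\big(\varepsilon^{m+1}(1+|z|+|w|)^{C_m}\big).
$$
Here $P_k$ is a polynomial in $w$ of parity $(-1)^k$ with $C_p^\infty$ coefficients, and $\int w_rP_1\,\mathscr N(w;S\otimes a)\,dw=b$.
- **(S2)** For all $z,w$, we have $q(w\,|\,z)\le\varepsilon^{-C}\exp(-c|w-\bar w(z)|^c)$, for some $\bar w$ with $|\bar w(z)|\le C\varepsilon(1+|z|)$.

### 3.2 Three Families of Schemes

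**(GS) Gaussian schemes for additive noise.** Here $a$ is constant in $z$, and $w$ is Gaussian with mean $\varepsilon g\otimes b(z,\theta)$ and covariance $S\otimes a$. The skeleton is arbitrary, and $g\in\mathbb R^r$ satisfies $g_r=1$.

**(EM) Euler data augmentation.** Here $a$ is constant in $z$ and $b$ is globally Lipschitz. The scheme takes $M\ge r$ Euler steps of length $\Delta/M$ for (2.1).

**(LG) Locally Gaussian schemes.** In the original coordinates,

$$
x_k'=\sum_{l=0}^{r-k}\frac{\Delta^l}{l!}\mathcal L^lx_k+\Delta^{r-k+1}\mu_k+(D\eta)_k,\qquad \eta\sim\mathscr N(\cdot\,;\Xi).
$$

The $\mu_k$ and $\Xi$ are polynomials in $\Delta$ with $C_p^\infty$ coefficients. At $\Delta=0$ we require that $\mu_r=V_r$ and that $(\Lambda_k\eta_k)_k$ has covariance $S^\circ\otimes a$.

The recipe of [11] takes $\mu_k=\mathcal L^{r-k+1}x_k/(r-k+1)!$ and $\Xi$ constant in $\Delta$. The family also allows corrections of any order to the mean and covariance, of the kind used in [10].

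**Proposition 1.** *The schemes (EM) are admissible. So are (GS) and (LG) when killed on leaving $\{|z|\le\varepsilon^{-\delta_0}\}$, for small $\delta_0$. The schemes (LG) have the exact skeleton. Killing is unnecessary for (GS) when $b$ has linear growth. It is also unnecessary for the recipe of [11] applied to (QGLE) with $\Phi''$ bounded, or to model (4.4) below.*

### 3.3 The Symbol and the Skewness of a Scheme

Define the polynomial row vector $\rho$ and the *symbol* $\varphi$ by

$$
\rho(\zeta)=(1-\zeta)^r\iota_1^\top(I-\zeta A)^{-1},\qquad \varphi=\rho S\bar\rho^\top .
$$

Then $\rho(1)=\iota_r^\top$, $\varphi(1)=1$ and $\varphi>0$. The symbol is the spectral density of the $r$-th differences of the first coordinate of $y_i=Ay_{i-1}+w_i$, for i.i.d. $w_i$ with covariance $S$.

For the exact skeleton these differences are Wiener integrals of shifted B-splines. Their symbol is therefore

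$$
f=\sum_{j\in\mathbb Z}\tau_j^r,\qquad \tau_j=\frac{\sin^2(\omega/2)}{(\omega/2+\pi j)^2}.
$$

We define $\kappa$ for any skeleton, and $\chi$ for schemes (GS), by

$$
\kappa=\langle f/\varphi\rangle,\qquad
\chi=\kappa-1-2\big\langle\Omega\,(f/\varphi-\kappa)\big\rangle,\qquad
\Omega=\frac1\varphi\operatorname{Re}\frac{\zeta\,(\rho g)\,\overline{\rho S\iota_r}}{1-\zeta}. \tag{3.1}
$$

The function $\Omega$ is bounded. Neither constant depends on the model.

The *frozen model* at $z$ consists of i.i.d. centred Gaussian variables $(w_j)_{j\in\mathbb Z}$ with covariance $S^\circ\otimes a^\dagger(z)$. Its expectation is $\mathbb E_z$. Let $\mathcal G_i$ be generated by the corresponding $r$-th differences up to time $i$. For a centred polynomial $\psi$, set

$$
\mathcal I\psi=\sum_{j\le0}\big(\mathbb E_z[\psi(w_j)\,|\,\mathcal G_0]-\mathbb E_z[\psi(w_j)\,|\,\mathcal G_{-1}]\big),\qquad \|\psi\|_z^2=\mathbb E_z(\mathcal I\psi)^2 .
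$$

The series converges geometrically, by Appendix A.1. The seminorm measures how much of a perturbation $1+\varepsilon\psi$ of the increment law is visible in the observed coordinate.

Write $\psi^\perp$ for $\psi$ minus its projection on affine functions. We call $P_1^\perp$ the *skewness* of the scheme. The diffusion itself has a first-order term $P^\dagger$, given in Lemma A.1. Its skewness $P^{\dagger\perp}$ vanishes when $\partial_ra^\dagger=0$.

## 4. Parameter Inference under Partial Observation

### 4.1 The Estimator

Let $\Sigma$ be the steady-state filter covariance of the skeleton:

$$
\Pi=A\Sigma A^\top+S,\qquad v=\Pi_{11},\qquad K=\Pi\iota_1/v,\qquad \Sigma=\Pi-vKK^\top .
$$

Let $\hat z_0$ be the unique state with $(DA^{-j}D^{-1}\hat z_0)_1=Y_{-j}$ for $0\le j<r$. We start the scheme at $\hat z_0+DU_0$, where $U_0\sim\mathscr N(\cdot\,;\Sigma\otimes a(\hat z_0,\theta))$.

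Let $\ell_n(\theta)$ be the log-density of $Y_1,\dots,Y_n$ under the scheme, with all hidden states integrated out. The estimator $\hat\theta_n$ is any maximiser of $\ell_n$ up to $o_P(1)$.

### 4.2 Asymptotic Results

Unless stated otherwise, limits are in probability under the diffusion with parameter $\theta^\dagger$.

**Theorem 1 (Diffusion matrix).** *Consider any admissible scheme, and suppose that $a(\cdot,\theta)=\kappa a^\dagger$ for some $\theta\in\Theta$. Then*

$$
\int|a(z,\hat\theta_n)-\kappa a^\dagger(z)|^2\,\nu(dz)\to0 .
$$

From now on $\theta=(\alpha,\beta)\in\Theta_\alpha\times\Theta_\beta$. We call $\beta$ *identifiable* if $b(\cdot,\alpha^\dagger,\beta)=b^\dagger$ holds $\nu$-a.e. only for $\beta=\beta^\dagger$.

**Theorem 2 (Drift, additive noise).** *Let $a=\alpha$ be a constant matrix with $\kappa\alpha^\dagger\in\Theta_\alpha$, and let $b=b(z,\beta)$. For an admissible scheme (GS), $\hat\alpha_n\to\kappa\alpha^\dagger$, and $\hat\beta_n$ converges to the set of minimisers of*

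$$
\int\Big\{|b(z,\beta)-b^\dagger(z)|^2_{a^\dagger}+\chi\operatorname{div}_rb(z,\beta)\Big\}\,\nu(dz). \tag{4.1}
$$

*The scheme is consistent for all such models with identifiable $\beta$ if and only if $\kappa=1$ and $\chi=0$. Both equalities hold when $\varphi=f$, whatever the choice of $g$.*

**Remark 2.** Suppose that $\nu$ has a positive density that permits integration by parts. Then (4.1) says that the scheme fits the drift $b^\dagger+\frac\chi2a^\dagger\partial_r\log\nu$ in place of $b^\dagger$. For the Langevin equation, the potential is recovered correctly and the friction is multiplied by $1+\chi$.

For general noise, we assume that $\alpha$ is the part of the parameter determined by $a^\dagger$.

- **(C4)** $a(\cdot,\alpha^\dagger,\beta)=a^\dagger$ for all $\beta$, and $\int|a(\cdot,\theta)-a^\dagger|^2d\nu\ge c|\alpha-\alpha^\dagger|^2$.

For (QGLE) one takes $\alpha=(\lambda\sigma)^2$, and $\lambda$ becomes part of $\beta$.

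**Theorem 3 (Drift, general noise).** *Assume (C4), and consider any admissible scheme with the exact skeleton. Then $\hat\alpha_n\to\alpha^\dagger$, and $\hat\beta_n$ converges to the set of minimisers of*

$$
\mathscr K(\beta)=\int\Big\{|b(z,\alpha^\dagger,\beta)-b^\dagger(z)|^2_{a^\dagger(z)}+\big\|P_1^\perp(\cdot\,;z,\alpha^\dagger,\beta)-P^{\dagger\perp}(\cdot\,;z)\big\|_z^2\Big\}\,\nu(dz). \tag{4.2}
$$

*For the schemes (LG),*

$$
P_1^\perp=\tfrac12\Big(\big((S^\circ)^{-1}w\big)_r^\top a^{-1}\,\Gamma[w_r,w_r]\Big)^\perp . \tag{4.3}
$$

The first term of (4.2) is the Girsanov contrast. The second appears because a skewness error of size $\sqrt\Delta$ costs order $\Delta$ per observation, as much as an error in the drift. The estimator trades one error against the other.

**Corollary 1.** *Assume (C4) and that $\beta$ is identifiable. An admissible scheme (LG) is consistent in each of the following cases:*

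1. *$V_{r-1}$ is affine in $x_r$;*
2. *$\sigma$ does not depend on $x_r$;*
3. *the scheme is applied to (2.1) in place of (Hypo-$r$).*

The third case places no further restriction on the model. For the central limit theorem, define at $\theta^\dagger$

$$
(I_\alpha)_{jk}=\tfrac12\int\operatorname{tr}\big(a^{-1}\partial_{\alpha_j}a\;a^{-1}\partial_{\alpha_k}a\big)\,d\nu,\qquad I_\beta=\int\partial_\beta b^\top a^{-1}\partial_\beta b\,d\nu .
$$

**Theorem 4 (Asymptotic normality).** *Assume (C4) with $a=a(z,\alpha)$. Let $\beta$ be identifiable and let $I_\alpha,I_\beta$ be invertible. Consider the setting of Theorem 2 with $(\kappa,\chi)=(1,0)$, or any case of Corollary 1. If $n\Delta^2\to0$, then*

$$
\Big(\sqrt n\,(\hat\alpha_n-\alpha^\dagger),\ \sqrt T\,(\hat\beta_n-\beta^\dagger)\Big)
$$

*converges in law to a centred Gaussian vector with covariance $\operatorname{diag}\big(\langle(f/\varphi)^2\rangle I_\alpha^{-1},\,I_\beta^{-1}\big)$. The factor $\langle(f/\varphi)^2\rangle$ is at least one, with equality if and only if $\varphi=f$.*

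The matrix $I_\beta$ is the information per unit time from continuous observation of $Z$. The matrix $I_\alpha$ is the ergodic counterpart of the information found for $r=2$ in [5, 7].

### 4.3 Case Study – Failure of the Locally Gaussian Scheme

Consider the scalar model

$$
dX_1=X_2\,dt,\qquad dX_2=(X_3+\beta\sin X_3)\,dt,\qquad dX_3=V_3(X)\,dt+\frac{dB}{1+\sigma\cos X_3}, \tag{4.4}
$$

with $|\beta|\le\frac12$ and $\alpha=\sigma-\beta\in[-\frac14,\frac14]$. Let $\sigma^\dagger=\beta^\dagger$. The drift $V_3$ is known, and is fixed by requiring $b^\dagger(z)=-z_1-3z_2-3z_3$. Since $a^\dagger=1$, the observed path is a stationary Gaussian process.

**Corollary 2.** *In model (4.4), condition (C4) holds and $\beta$ is identifiable. Nevertheless, for every sufficiently small $\beta^\dagger\ne0$ there is $c>0$ such that $\mathbb P(|\hat\beta_n-\beta^\dagger|>c)\to1$ for every admissible scheme (LG) in the coordinates of (4.4). This includes the scheme of [11].*

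### 4.4 Case Study – Data Augmentation and Omitted Drift Terms

**Corollary 3.** *For (EM), $\kappa<1$ for all $M\ge r\ge2$.*

Thus no fixed number $M\ge r$ of Euler sub-steps gives consistency as $\Delta\to0$. For $r=2$,

$$
\kappa=\frac{M^2-\sqrt{3M^2/(M^2+2)}}{M^2-1}.
$$

In the other direction, the scheme of [15] for $r=2$ and the scheme of [11, Section 4.1.3] are of type (GS) with the exact skeleton. Both give biased drift estimates from complete data. By Theorems 2 and 4, this bias disappears when the hidden components are integrated out.

## 5. Comparison with Published Numerical Studies

We evaluate our formulae for two experiments in [11]. No new simulations are involved.

### 5.1 Linear SDE

In [11, Section 5.1], $r=3$, $b=-\beta z_3$ and $a=\sigma^2$, so Remark 1 applies. The incorrect scheme there is (GS) with $A$ bidiagonal, $S=S^\circ$ and $g=\iota_3$. With $t=\tan(\omega/2)$,

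$$
\frac f\varphi=\frac{15+15t^2+2t^4}{15+7t^4},\qquad \Omega=-1+\frac{2t^4}{15+7t^4}.
$$

Integration gives $\kappa\approx0.9825$ and $\chi\approx0.0491$. The limit is $((1+\chi)\beta^\dagger,\sqrt\kappa\,\sigma^\dagger)\approx(2.098,3.965)$.

| Relative bias | Theorem 2 | [11, Table 3] |
|---|---|---|
| $\beta$ | $0.0491$ | $0.0496$ at the longest horizon |
| $\sigma$ | $-0.0088$ | $-0.0104$ at $\Delta=10^{-3}$; $-0.0096$ at $\Delta=5\cdot10^{-4}$ |

Linear extrapolation of the two values for $\sigma$ to $\Delta=0$ gives $-0.0088$.

### 5.2 Quasi-Markovian Generalised Langevin Equation

For (QGLE) with $\Phi=kq^2/2$, we have $b=-\gamma kz_1-(k+\lambda^2)z_2-\gamma z_3$. At $(k,\lambda,\gamma,\sigma)=(1,2,4,4)$ and $T=200$, the relative standard deviations are as follows.

| | $k$ | $\lambda$ | $\gamma$ | $\sigma$ |
|---|---|---|---|---|
| Theorem 4 | 0.100 | 0.052 | 0.050 | 0.052 |
| [11, Table 4] | 0.104 | 0.053 | 0.055 | 0.052 |

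## 6. Conclusions and Future Directions

The results support the following recipe for partial observations.

- **Step 1.** Write the model in derivative coordinates. This can be skipped in the first two cases of Corollary 1.
- **Step 2.** Use the exact skeleton.
- **Step 3.** Include the drift in the rough component. Its contribution to the smooth components may be omitted.

Our analysis assumes layers of equal dimension. It therefore does not cover generalised Langevin equations with several memory modes per observed coordinate. For inexact skeletons, we have computed the drift limit only for additive noise. Measurement error is also not treated. These are natural directions for further work.

# Appendix

## A. Preliminaries

In Appendices A and C, a bound $O(\cdot)$ on a random variable holds in every $L^p$, uniformly in the time index and $\theta$. We write $z_i=Z_{i\Delta}$ and $w_i=D^{-1}z_i-A^\circ D^{-1}z_{i-1}$. The history up to time $i\Delta$ is $\mathcal F_i$. A second subscript denotes a block.

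### A.1 The Linear Filter

The rows $\iota_1^\top(A-I)^j$, $0\le j<r$, form a unit upper triangular matrix $O_A$. Hence $r$ consecutive observations determine the state up to noise. The Riccati iterates started from zero are therefore bounded. They are also increasing, and their limit is $\Sigma$.

Let $E=\{u\in\mathbb R^r:u_1=0\}$ and $F=(I-K\iota_1^\top)A$. Take independent centred Gaussian vectors $U,W$ with covariances $\Sigma\otimes a$ and $S\otimes a$, and set

$$
e=(AU+W)_1,\qquad U'=AU+W-Ke=FU+(I-K\iota_1^\top)W. \tag{A.1}
$$

Then $U'$ has the law of $U$. It is independent of $e$, which has covariance $va$.

The matrix $I-K\iota_1^\top$ projects onto $E$, so $\Sigma>F\Sigma F^\top$ on $E$. Thus $F$ and $F^*=\Sigma F^\top\Sigma^{-1}$ are strict contractions of $E$ for $|\cdot|_\Sigma$. Moreover, $\mathbb E[U\,|\,U',e]-F^*U'$ is a fixed linear function of $e$.

Define from the data

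$$
e_i=\varepsilon^{1-2r}\big(Y_i-(DAD^{-1}\hat z_{i-1})_1\big),\qquad \hat z_i=DAD^{-1}\hat z_{i-1}+DKe_i. \tag{A.2}
$$

These quantities do not depend on $\theta$.

The matrix $\mathsf T=O_A^{-1}O_{A^\circ}$ satisfies $\mathsf TA^\circ=A\mathsf T$ and $\iota_1^\top\mathsf T=\iota_1^\top$. Put $U_i=\mathsf TD^{-1}z_i-D^{-1}\hat z_i$. Then (A.1) holds with $(U,W,U',e)=(U_{i-1},\mathsf Tw_i,U_i,e_i)$, and $U_0$ is a fixed linear combination of $w_{2-r},\dots,w_0$. So $U_i$ and $e_i$ are stable linear filters of the $w_j$, and

$$
\hat z_i=z_i-\varepsilon\,\iota_r\otimes U_{i,r}+O(\varepsilon^2). \tag{A.3}
$$

In the frozen model, run these filters from the infinite past and read $\zeta$ as the lag operator. Applying $\rho$ to $(I-\zeta A)U+Ke=\mathsf Tw$ gives

$$
\vartheta\,e=\rho^\circ w,\qquad \vartheta=\rho K=\det(I-\zeta F), \tag{A.4}
$$

where $\rho^\circ$ belongs to the exact skeleton. The polynomial $\vartheta$ has no zero in the closed unit disc, so the $e_j$ generate the filtration $(\mathcal G_i)$.

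The same calculation for the Gaussian chain (A.1), whose innovations are white, gives $v|\vartheta|^2=\varphi$. Hence $v\vartheta(1)^2=1$, and the frozen innovations have spectral density $v(f/\varphi)\,a^\dagger(z)$.

### A.2 Auxiliary Results

**Lemma A.1.** *There is an odd polynomial $P=P^\dagger$ of degree at most three, with $C_p^\infty$ coefficients, such that for every polynomial $\psi$,*

$$
\mathbb E[\psi(w_i)\,|\,\mathcal F_{i-1}]=\mathbb E_z\big[\psi(w_0)\big(1+\varepsilon P(w_0;z)\big)\big]_{z=z_{i-1}}+O(\varepsilon^2). \tag{A.5}
$$

*It satisfies $\mathbb E_z[w_{0,r}P^\dagger]=b^\dagger(z)$, and it is linear if $\partial_ra^\dagger=0$.*

*Proof.* Put $s=(a^\dagger)^{1/2}$ and evaluate coefficients at $z_{i-1}$. Itô's formula gives $w_i=w^0+\varepsilon w^1+O(\varepsilon^2)$, where, for a rescaled Brownian motion $B$,

$$
w^0_k=\int_0^1\gamma_k\,s\,dB,\qquad w^1_k=b^\dagger\int_0^1\gamma_k\,dt+\int_0^1\gamma_k\,\partial_rs[sB_t]\,dB_t .
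$$

The conditional mean $\mathsf r(w^0)$ of $w^1$ given $w^0$ is an even polynomial of degree at most two. Taylor's formula and Gaussian integration by parts give (A.5) with

$$
P=w^\top(S^\circ\otimes a^\dagger)^{-1}\mathsf r(w)-\operatorname{div}\mathsf r(w). \tag{A.6}
$$

The remaining claims follow from this formula. ∎

A *fading polynomial* is a sum $H(z,\mathbf w,\theta)=\sum_{\mathsf m}c_{\mathsf m}(z,\theta)\,\mathsf m(\mathbf w)$ over monomials of bounded degree in $\mathbf w=(w_0,w_{-1},\dots)$. We require each derivative of $c_{\mathsf m}$ to be bounded by $C\varrho^J(1+|z|)^C$, where $J-1$ is the largest lag in $\mathsf m$.

Let $\mathbf w_i=(w_i,\dots,w_1,0,\dots)$. A sequence $H_i(\theta)$ is *regular* if there are fading polynomials $H^0,H^1$ with

$$
H_i=H^0(z_i,\mathbf w_i)+\varepsilon H^1(z_i,\mathbf w_i)+O(\varepsilon^2+\varrho^i),
$$

and the same holds after differentiation in $\theta$. The sequence is *even* or *odd* if $H^0$ has that parity in $\mathbf w$ and $H^1$ has the opposite parity.

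For $c\in C_p^\infty$,

$$
c(z_i)-c(z_{i-l})=\varepsilon\,\partial_rc(z_i)\sum_{0\le j<l}w_{i-j,r}+O(\varepsilon^2l^2), \tag{A.7}
$$

and the derivative may equally be evaluated at $z_{i-l}$. Hence regular sequences are closed under sums, products and linear filters with geometrically decaying weights. By Appendix A.1, $e_i$ is regular and odd, and $c(\hat z_i,\theta)$ is regular and even.

**Lemma A.2.** *Let $(z_i)$ be any adapted sequence with $z_i,w_i=O(1)$ that satisfies (A.5) for some odd polynomial $P$ with $C_p^\infty$ coefficients. For regular $H$ set*

$$
\bar H(z)=\mathbb E_zH^0,\qquad \tilde H(z)=\mathcal TH(z)+\sum_{j\le0}\mathbb E_z[H^0P(w_j;z)] .
$$

*The function $\mathcal TH\in C_p^\infty$ can be chosen to depend linearly on $(H^0,H^1)$, and not on $P$, so that the following hold.*

1. *$\bar H=0$ if $H$ is odd, and $\tilde H=0$ if $H$ is even.*
2. *For $i\ge N:=\lceil\log^2\varepsilon\rceil$, we have $\mathbb E[H_i\,|\,\mathcal F_{i-N}]=(\bar H+\varepsilon\tilde H)(z_{i-N})+O(\varepsilon^{3/2})$.*
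3. *There are martingale differences $d_i=O(1)$ with*
$$
\sum_{i\le n}H_i=\sum_{i\le n}(\bar H+\varepsilon\tilde H)(z_i)+\sum_{i\le n}d_i+O(1+n\varepsilon^2).
$$
4. *For the diffusion, $n^{-1/2}\sum_{i\le n}d_i$ is asymptotically centred Gaussian. Its limiting variance is the $\nu$-integral of the long-run variance of $H^0$ in the frozen model.*

*Proof.* Consider a term $c(z_i)\mathsf m(\mathbf w_i)$ with $J\le i$, and put $z=z_{i-J}$. Expand $c$ about $z$ by (A.7). Integrate out the variables of $\mathsf m$ from the latest to the earliest by (A.5), each time expanding the new coefficient about $z$. There are boundedly many variables. Each expansion creates $O(J)$ monomials with one extra variable and a factor $\varepsilon$. Therefore

$$
\mathbb E[c(z_i)\mathsf m\,|\,\mathcal F_{i-J}]=c(z)\mathbb E_z\mathsf m+\varepsilon\Big(t(z)+c(z)\sum_j\mathbb E_z[\mathsf mP(w_j;z)]\Big)+O(\varepsilon^2J^C\varrho^J).
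$$

Here $t$ collects the terms created by (A.7). It does not involve $P$, and it vanishes for even $\mathsf m$. Let $\mathcal TH$ be $\mathbb E_zH^1$ plus the sum of these $t$ over the terms of $H^0$. This gives part 1.

By (A.5) and (A.7), the conditional mean of a one-step increment of any $C_p^\infty$ function of $z_i$ is $O(\varepsilon^2)$. Terms with $J>N$ have total size $O(\varrho^N)$. This gives part 2.

A term minus its conditional mean given $\mathcal F_{i-J}$ is a sum of $J$ martingale differences. Let $d_t$ collect those belonging to time $t$, over all terms. Geometric decay gives $d_t=O(1)$. Replacing $z_{i-J}$ by $z_i$ in the sum over $i$ costs only boundary terms, of total size $O(1)$. This gives part 3.

The same expansions show that $d_t=\mathsf d(z_t,\mathbf w_t)+O(\varepsilon+\varrho^t+\varrho^{n-t})$. Here $\mathsf d$ is the fading polynomial obtained by this construction in the frozen model. It is the usual martingale approximation of $H^0$, so $\mathbb E_z\mathsf d^2$ is the long-run variance. Apply part 3 to $\mathsf d^2$ and use the ergodic theorem. This gives $n^{-1}\sum d_t^2\to\int\mathbb E_z\mathsf d^2\,d\nu$. The fourth moments are bounded, so the martingale central limit theorem [9, Theorem 3.2] gives part 4. ∎

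For $c\in C_p^\infty$, the average $n^{-1}\sum c(z_i,\theta)$ differs from a time average by $O(\varepsilon)$. It therefore converges to $\int c\,d\nu$. This convergence and the bounds in part 3 are uniform over $\Theta$, by Sobolev's inequality applied to the $\theta$-derivatives.

## B. Proof of Proposition 1

**(GS).** The logarithm of $q/\mathscr N(w;S\otimes a)$ equals

$$
\varepsilon\,b^\top a^{-1}(g^\top S^{-1}w)-\tfrac12\varepsilon^2(g^\top S^{-1}g)\,|b|_a^2. \tag{B.1}
$$

This gives (S1). Condition (S2) holds with $\bar w=\varepsilon g\otimes b$ under linear growth, and with $\bar w=0$ under killing.

**(EM).** Let $\xi$ collect the $M$ standard Gaussian inputs. Then $w=u+\varepsilon\mathsf r(\varepsilon,z,\xi)$, where $u$ is linear in $\xi$. This linear map is onto because $M\ge r$. The function $\mathsf r$ is a linear combination of values of $b$ at the intermediate states. It has polynomially bounded derivatives, and $|\partial_\xi\mathsf r|\le C\varepsilon$ and $|\mathsf r(\varepsilon,z,0)|\le C(1+|z|)$.

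Let $\xi^\perp$ be the part of $\xi$ independent of $u$. For fixed $\xi^\perp$, the map $u\mapsto w$ is a diffeomorphism with derivative $I+O(\varepsilon^2)$. Thus

$$
q(w\,|\,z)=\mathbb E\big[\mathscr N\big(u(w,\xi^\perp);S\otimes a\big)\det\partial_wu\big].
$$

For $|z|,|w|\le\varepsilon^{-1/2}$, the integrand divided by $\mathscr N(w;S\otimes a)$ is at most $Ce^{C|\xi^\perp|}$. Taylor expansion in $\varepsilon$ under the expectation gives (S1). Parity follows from invariance under changing the signs of $\varepsilon,\xi,w$. Since $w$ is uniformly Lipschitz in $\xi$, (S2) holds with $\bar w$ equal to its value at $\xi=0$.

**(LG).** The mean of $x_j'$ agrees with the flow of $\dot x=V(x)$ through order $\Delta^{r-j}$. Along this flow, $\dot\Psi_k=\Psi_{k+1}$ for $k<r$. Since $\Psi_k$ depends only on $x_1,\dots,x_k$, the $k$-th block of $\Psi(x')-DA^\circ D^{-1}z$ is divisible by $\varepsilon^{2(r-k)+1}$.

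Hence $w$ is a smooth function of $(\varepsilon,z,\eta)$, up to $\varepsilon=0$, with polynomially bounded derivatives. Its Taylor coefficients in $\varepsilon$ are polynomials in $\eta$. The same argument with $\Psi^{-1}$ applies to $\eta$ as a function of $(\varepsilon,z,w)$. The change of variables formula gives the expansion in (S1), for all $w$. Parity follows as before.

With $w^0_k=\Lambda_k\eta_k$, the first terms are

$$
w=w^0+\varepsilon\big(c(z,\theta)+\tfrac12\iota_r\otimes\Gamma[w_r^0,w_r^0]\big)+O(\varepsilon^2). \tag{B.2}
$$

Indeed, quadratic terms in a block $k<r$ have order $\varepsilon^3$ or higher. The mean of the last block of the bracket is $\mathcal L\Psi_r=b$, which completes (S1). The integration by parts in (A.6), applied to (B.2), gives (4.3).

For (S2), let $|z|\le R_0=\varepsilon^{-\delta_0}$. We have

$$
|w|\le C(R_0+|\eta|)^C,\qquad q\le C(R_0+|w|)^C\exp(-|\eta|^2/R_0^C).
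$$

These give (S2) with $\bar w=0$ when $|w|\ge R_0^{C'}$, for a large $C'$. For smaller $w$, the expansion with $m=0$ has bounded error if $\delta_0$ is small, and (S2) follows again.

In the two examples without killing, $\Xi$ is bounded and uniformly elliptic. The map $\eta\mapsto w$ is uniformly bi-Lipschitz, and its value at zero is at most $C\varepsilon(1+|z|)$. So (S2) holds for all $z$. ∎

## C. Proof of Main Results

### C.1 Expansion of the Marginal Likelihood

Fix $\theta$ and put $a_i=a(\hat z_i,\theta)$. Let $\mathbb E_i$ denote expectation in the Gaussian model (A.1) with $a=a_{i-1}$. Using (S1) and (A.2), expand

$$
Q_i=\log\frac{q(W\,|\,\hat z_{i-1}+DU)}{\mathscr N(W;S\otimes a_{i-1})},\qquad Q_i'(u)=\log\frac{\mathscr N(u;\Sigma\otimes a_{i-1})}{\mathscr N(u;\Sigma\otimes a_i)}
$$

as formal power series in $\varepsilon$. They have no constant term. Their $k$-th coefficients are polynomials of parity $(-1)^k$ in $(U,W)$ and $(u,e_i)$ respectively, with coefficients of the form $c(\hat z_{i-1},\theta)$.

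Define formal series $p_i(u)=\sum_{k\ge1}\varepsilon^kp_{k,i}(u)$ and $h_i=\sum_{k\ge1}\varepsilon^kh_{k,i}$ by $p_0=0$ and

$$
\begin{aligned}
p_i(u)&=\log\mathbb E_i\big[e^{p_{i-1}(U)+Q_i}\,\big|\,U'=u,\ e=e_i\big]+Q_i'(u)-\text{const},\qquad p_i(0)=0;\\
h_i&=\log\mathbb E_i\big[e^{p_{i-1}(U)+Q_i}\,\big|\,e=e_i\big]-\log\mathbb E_i\,e^{p_{i-1}(U)} .
\end{aligned}\tag{C.1}
$$

Since $q$ has mass one, (S1) and (S2) imply $\mathbb E_i[e^{Q_i}\,|\,U]=1$ as a formal series. Thus, with the past held fixed,

$$
\int h_{1,i}\,\mathscr N(e_i;va_{i-1})\,de_i=0,\qquad \int\big(h_{2,i}+\tfrac12h_{1,i}^2\big)\,\mathscr N(e_i;va_{i-1})\,de_i=0. \tag{C.2}
$$

The homogeneous part of degree $j\ge1$ of $p_{k,i}$ equals that of $p_{k,i-1}$ composed with $F^*$, plus a source term. The source is a fixed polynomial in the following quantities:

- $e_i$ and functions $c(\hat z_{i-1},\theta)$;
- the coefficients of $p_{k,i-1}$ of degree greater than $j$;
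- the coefficients of $p_{l,i-1}$ for $l<k$.

Since $F^*$ is a contraction, this is a stable linear recursion. We use induction upwards in $k$ and downwards in $j$. It shows that the degree of $p_{k,i}$ is bounded in $i$. It also shows that $h_{k,i}$ and the coefficients of $p_{k,i}$ are bounded by $C_kR^{C_k}$ whenever all $|e_j|,|\hat z_j|\le R$, with $R\ge1$.

The same induction shows that $h_{k,i}$ is regular with parity $(-1)^k$. Its leading part $h_k^0$ is obtained by running (C.1) from the infinite past, with $\hat z_j\equiv z$ and the frozen innovations.

**Lemma C.1.** *For each $m$ and all sufficiently small $\delta>0$, the following holds with $R=\varepsilon^{-\delta}$. If $|e_i|,|\hat z_i|\le R$ for all $i\le n$, then the density of $(e_1,\dots,e_n)$ under the scheme equals*

$$
e^{O(n\varepsilon^m)}\prod_{i=1}^nc_i,\qquad c_i=\mathscr N(e_i;va_{i-1})\exp\Big(\sum_{k=1}^m\varepsilon^kh_{k,i}\Big).
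$$

*The bound is deterministic and uniform in $\theta$ and $n$.*

The proof is in Appendix D. By (C3), we can choose $m\ge4$ with $n\varepsilon^m\to0$. The hypothesis of the lemma then holds with probability tending to one, because all moments of $e_i$ and $\hat z_i$ are bounded.

Set $h_{0,i}=-\frac12\log\det a_{i-1}-\frac1{2v}|e_i|^2_{a_{i-1}}$. Up to a term free of $\theta$, and uniformly in $\theta$,

$$
\ell_n=\ell_n^0+T\mathcal R_n+o_P(1),\qquad \ell_n^0=\sum_ih_{0,i},\qquad T\mathcal R_n=\sum_i\sum_{k=1}^m\varepsilon^kh_{k,i}. \tag{C.3}
$$

Put $G=\tilde h_1+\bar h_2$, and let $d_i$ be the martingale differences of $h_1$. Lemma A.2 gives

$$
T\mathcal R_n=\Delta\sum_iG(z_i,\theta)+\varepsilon\sum_id_i+O(\varepsilon+\varepsilon^2\sqrt n+n\varepsilon^3). \tag{C.4}
$$

The same holds for $\theta$-derivatives. Hence $\mathcal R_n\to\int G\,d\nu$ in $C^2(\Theta)$.

### C.2 Proof of Theorem 1

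The frozen innovations have covariance $v\kappa a^\dagger$. By (C.3) and Lemma A.2, $\ell_n/n$ converges uniformly, up to a term free of $\theta$, to

$$
-\tfrac12\int\big\{\log\det a+\kappa\operatorname{tr}(a^{-1}a^\dagger)\big\}\,d\nu .
$$

The expression in braces exceeds its value at $a=\kappa a^\dagger$ by at least $c|a-\kappa a^\dagger|^2$. ∎

### C.3 Proof of Theorem 2

Theorem 1 gives $\hat\alpha_n\to\kappa\alpha^\dagger$. Since $\ell_n^0$ does not depend on $\beta$, it remains to compute $G$ at $a=\kappa a^\dagger$.

*Step 1: the first two coefficients.* Here $Q_i'=0$. Iterating (C.1) shows that $\sum_ih_i$ is the formal logarithm of $\mathbb E[\exp\sum_jQ_j\,|\,e_1,\dots,e_n]$. The expectation is under the Gaussian chain (A.1), with the $\hat z_j$ held fixed.

In this chain put $\xi_j=g^\top S^{-1}W_j$. For $l\ge0$, the covariances of $\xi_j$, $W_{j,r}$ and $U_{j-1,r}$ with $e_{j+l}$ have the form $\mathsf g_la$, $\mathsf s_la$ and $\mathsf u_la$. They vanish for $l<0$. From $\vartheta e=\rho W$ and $U_{j,r}-U_{j-1,r}=W_{j,r}-K_re_j$, we obtain

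$$
\sum_l\mathsf g_l\zeta^l=\frac{\rho g}\vartheta,\qquad \sum_l\mathsf s_l\zeta^l=\frac{\rho S\iota_r}\vartheta,\qquad \mathsf u_l=\sum_{k>l}\mathsf s_k,\qquad vK_r=\sum_{k\ge0}\mathsf s_k .
$$

Write $b_j=b(\hat z_{j-1},\beta)$. Before conditioning, $\xi_j$ and $U_{j-1}$ are independent. Gaussian conditioning in (B.1) therefore gives

$$
\sum_ih_{1,i}=\frac1v\sum_{j,l}\mathsf g_l\,b_j^\top a^{-1}e_{j+l},
$$

$$
\sum_ih_{2,i}=-\frac1{2v}\sum_i\Big|\sum_l\mathsf g_lb_{i-l}\Big|_a^2+\frac1{v^2}\sum_{j,l,l'}\mathsf g_l\mathsf u_{l'}\Big(e_{j+l}^\top a^{-1}\partial_rb_j\,e_{j+l'}-v\mathbf 1_{l=l'}\operatorname{div}_rb_j\Big),
$$

where all time indices lie in $[1,n]$. These identities hold for every $n$. So $h_{k,i}$ consists of the terms whose latest time index is $i$.

*Step 2: averaging under the diffusion.* Put $\mathsf c(k)=\langle\zeta^k(f/(\kappa\varphi)-1)\rangle$. The frozen innovations have autocovariance $v(\mathsf c(k)+\mathbf 1_{k=0})a$. Since $(\sum_l\mathsf g_l)^2=v$,

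$$
\bar h_2=-\tfrac12|b|_a^2+\frac{\operatorname{div}_rb}v\sum_{l,l'\ge0}\mathsf g_l\mathsf u_{l'}\,\mathsf c(l-l').
$$

To find $\tilde h_1$ we use Lemma A.2(2). By (A.4) and Lemma A.1, $\mathbb E[e_i\,|\,\mathcal F_{i-N}]=\varepsilon b^\dagger(z_{i-N})/\vartheta(1)+o(\varepsilon)$. By (A.2), for $l<N$,

$$
b_{i-l}=b(\hat z_{i-N})+\varepsilon K_r\,\partial_rb(\hat z_{i-N})\sum_{l<k<N}e_{i-k}+O(\varepsilon^2N^2).
$$

It follows that, $\nu$-a.e.,

$$
\tilde h_1=b^\top a^{-1}b^\dagger+K_r\operatorname{div}_rb\sum_l\mathsf g_l\sum_{k>l}\mathsf c(k).
$$

The coefficient of $\operatorname{div}_rb$ in $G$ is therefore $v^{-1}\sum_{l,k\ge0}\mathsf g_l\mathsf s_k\sum_{j>l-k}\mathsf c(j)$.

The sequence $\mathsf c$ is symmetric with sum $1/\kappa-1$. The formula for the Dirichlet kernel gives, for every integer $J$,

$$
\sum_{j>J}\mathsf c(j)=\frac12\Big(\frac1\kappa-1\Big)+\Big\langle\Big(\frac f{\kappa\varphi}-1\Big)\operatorname{Re}\frac{\zeta^{J+1}}{1-\zeta}\Big\rangle .
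$$

Using $v|\vartheta|^2=\varphi$, the coefficient equals $-\chi/(2\kappa)$. Thus

$$
G=-\frac1{2\kappa}\Big\{|b-b^\dagger|^2_{a^\dagger}+\chi\operatorname{div}_rb-|b^\dagger|^2_{a^\dagger}\Big\}, \tag{C.5}
$$

which proves (4.1).

Sufficiency of $(\kappa,\chi)=(1,0)$ is now immediate. For necessity, take $d=1$ and $b=-\beta z_r$. Then (4.1) equals $(\beta-\beta^\dagger)^2/(2\beta^\dagger)-\chi\beta$, whose derivative vanishes only at $(1+\chi)\beta^\dagger$. ∎

### C.4 Proof of Theorem 3 and Corollary 1

Let $\theta,\theta'$ both have first component $\alpha^\dagger$. Put $\psi=P_1^\theta-P_1^{\theta'}$ and $H_i=h_{1,i}(\theta)-h_{1,i}(\theta')$, and write $h'=h_1^0(\theta')$.

*Step 1: the frozen model.* The skeleton is exact, so the frozen model is the Gaussian chain (A.1). At first order the recursion (C.1) is linear, and the terms coming from derivatives of $a$ cancel in the difference.

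By the Markov property, the difference of the two polynomials $p_1$ at time $-1$ is $\sum_{j<0}\mathbb E_z[\psi(w_j)\,|\,U_{-1}=u,\mathcal G_{-1}]$, each summand being taken minus its value at $u=0$. Substitution in the second line of (C.1) gives $H^0=\mathcal I\psi$. From (C.2),

$$
\bar h_2(\theta)-\bar h_2(\theta')=-\mathbb E_z[h'\,\mathcal I\psi]-\tfrac12\|\psi\|_z^2. \tag{C.6}
$$

The variable $\mathcal I\psi$ is $\mathcal G_0$-measurable and has zero mean given $\mathcal G_{-1}$. Hence, in Lemma A.2,

$$
\tilde H=\mathcal TH+\mathbb E_z[\mathcal I\psi\,\mathcal IP]. \tag{C.7}
$$

*Step 2: identification of $\mathcal TH$.* This term does not depend on $P$, so we may compute it from data generated by the scheme itself.

Fix $z$ and run the scheme at $\theta'$ for $N=\lceil\log^2\varepsilon\rceil$ steps from $\hat z_0=z$. Condition $U_0$ and each successive increment to have norm at most $\sqrt R$. By (S2), this changes the law by less than any power of $\varepsilon$ in total variation. The conditioned chain satisfies the hypotheses of Lemma A.2 with $P=P_1^{\theta'}$, and all its $|e_i|$ are at most $R$.

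Apply Lemma A.2(2) to $H_i$ and to $H_ih_{1,i}(\theta')$. This gives

$$
\mathbb E\big[H_N\big(1-\varepsilon h_{1,N}(\theta')\big)\big]=\varepsilon\Big(\mathcal TH+\mathbb E_z\big[\mathcal I\psi\,(\mathcal IP_1^{\theta'}-h')\big]\Big)+o(\varepsilon).
$$

We compute the left side again using Lemma C.1. It applies on $\{\max_{i\le N}|e_i|\le R\}$, since there $\hat z_i=z+o(1)$. On this set the integrand is $O(R^C)$, and

$$
\big(1-\varepsilon h_{1,N}(\theta')\big)\,c_N=\mathscr N(e_N;va_{N-1})\big(1+O(\varepsilon^2R^C)\big).
$$

Integrate first in $e_N$ and use (C.2). The left side is then $O(\varepsilon^2R^C)$, which is $o(\varepsilon)$ for small $\delta$. Therefore $\mathcal TH=\mathbb E_z[\mathcal I\psi\,(h'-\mathcal IP_1^{\theta'})]$.

*Step 3: the limiting contrast.* Insert this value in (C.7) with $P=P^\dagger$, and add (C.6). We obtain

$$
G(z,\theta)-G(z,\theta')=-\tfrac12\|P_1^\theta-P^\dagger\|_z^2+\tfrac12\|P_1^{\theta'}-P^\dagger\|_z^2. \tag{C.8}
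$$

Gaussian conditioning preserves the Wiener chaoses. Hence the linear part and the skewness contribute separately to the squared seminorm.

Let $\psi$ be linear and $y=\mathbb E_z[w_0\psi(w_0)]$. By (A.4), $\mathcal I\psi=y_r^\top(a^\dagger)^{-1}e_0/(v\vartheta(1))$, so $\|\psi\|_z^2=|y_r|^2_{a^\dagger}$. For the linear part of $P_1^\theta-P^\dagger$ we have $y_r=b-b^\dagger$. Thus $\int G(z,\alpha^\dagger,\beta)\,\nu(dz)=\text{const}-\frac12\mathscr K(\beta)$.

*Step 4: the maximiser.* By (C4), $\ell_n^0(\alpha^\dagger,\beta)$ does not depend on $\beta$. Apply Lemma A.2 to the even sequence $\partial_\alpha h_{0,i}$. Together with the inequality in Section C.2, this gives, uniformly in $\theta$,

$$
\ell_n^0(\theta)-\ell_n^0(\theta^\dagger)\le-c\sum_i|a(z_i,\theta)-a^\dagger(z_i)|^2+|\alpha-\alpha^\dagger|\,O_P(\sqrt n+n\varepsilon^2).
$$

The quotient $(a-a^\dagger)/|\alpha-\alpha^\dagger|$ is an average of directional derivatives of $a$. The ergodic theorem holds for its square uniformly in $\theta$ and in the direction. By (C4), the right side above is therefore at most

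$$
-cn|\alpha-\alpha^\dagger|^2+O_P(1+n\varepsilon^4).
$$

The last term is $o_P(T)$. Comparing $\ell_n(\hat\theta_n)$ with $\ell_n(\alpha^\dagger,\beta)$ gives $\hat\alpha_n\to\alpha^\dagger$ and

$$
\mathcal R_n(\hat\theta_n)\ge\sup_\beta\mathcal R_n(\alpha^\dagger,\beta)-o_P(1).
$$

Uniform convergence of $\mathcal R_n$ proves Theorem 3. Formula (4.3) was obtained in Appendix B.

*Proof of Corollary 1.* By (4.3), it suffices to show that $\Gamma(z,\alpha^\dagger,\beta)$ does not depend on $\beta$. In cases 1 and 3, $\Gamma=0$.

In case 2, differentiating $a=\Lambda_r\sigma\sigma^\top\Lambda_r^\top$ gives

$$
\partial_ra[y]=\Gamma[y,\cdot]\,a+a\,\Gamma[y,\cdot]^\top .
$$

Suppose that two symmetric maps solve this equation, and let $\Gamma_0$ be their difference. The form $y_3^\top a^{-1}\Gamma_0[y_1,y_2]$ is symmetric in $(y_1,y_2)$ and antisymmetric in $(y_2,y_3)$. It therefore vanishes, as in the uniqueness proof for the Levi-Civita connection. So $\Gamma$ is determined by $a^\dagger$. ∎

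### C.5 Proof of Theorem 4

Consistency has been proved. By (C.5) or (C.8), $G(z,\alpha^\dagger,\beta)$ equals $-\frac12|b-b^\dagger|^2_{a^\dagger}$ plus a function of $z$. In particular $\partial_\beta G(z,\theta^\dagger)=0$ for $\nu$-a.e. $z$.

Put $\tilde\ell_n=\ell_n^0(\alpha)+T\mathcal R_n(\theta)$, and use the local parameter $t=(\sqrt n(\alpha-\alpha^\dagger),\sqrt T(\beta-\beta^\dagger))$. The Hessian in $t$ converges to $-\operatorname{diag}(I_\alpha,I_\beta)$, uniformly on shrinking neighbourhoods of $\theta^\dagger$. Its mixed block is $O_P(\varepsilon)$.

By Lemma A.2 and (C.4), the gradient at $t=0$ is $n^{-1/2}\sum_id_i+O_P(n^{-1/2}+\varepsilon+\sqrt n\Delta)$. Here the $d_i$ belong to $(\partial_\alpha h_0,\partial_\beta h_1)$. We compute their long-run covariances in the frozen model.

- The variable $\partial_\alpha h_0^0$ is a centred quadratic form in $e_0$. By Wick's formula and Parseval's identity, its long-run covariance is $\langle(f/\varphi)^2\rangle I_\alpha$.
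- The variable $\partial_\beta h_1^0$ is linear in the innovations, with coefficients summing to $\partial_\beta b^\top a^{-1}/(v\vartheta(1))$. Since $f(1)=\varphi(1)$, its long-run covariance is $I_\beta$.
- The cross-covariance vanishes by parity.

Lemma A.2(4) gives the limit law of the gradient. By (C.3), $\hat\theta_n$ maximises $\tilde\ell_n$ up to $o_P(1)$. Comparison with $t=0$ shows that its local parameter $\hat t$ is tight. Comparison with the maximiser of the quadratic expansion then gives $\hat t=\operatorname{diag}(I_\alpha,I_\beta)^{-1}\partial_t\tilde\ell_n(0)+o_P(1)$.

The last assertion of the theorem is Jensen's inequality, since $\langle f/\varphi\rangle=1$. ∎

## D. Proof of Lemma C.1

Write the state of the scheme at time $i$ as $\hat z_i+Du_i$, where $u_i$ has first block zero. Let $\mathcal A_i$ be the positive operator on densities with kernel

$$
c_i^{-1}\,q\big(u'+Ke_i-Au\,\big|\,\hat z_{i-1}+Du\big).
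$$

We must show that $\mathcal A_n\cdots\mathcal A_1\mathscr N(\cdot\,;\Sigma\otimes a_0)$ has mass $e^{O(n\varepsilon^m)}$.

Let $c_0\in(0,1)$ be smaller than the exponent in (S2). We use the scales

$$
L_1=R^{4/c_0},\qquad \eta=e^{-L_1^3},\qquad L=L_1^{4/c_0}.
$$

Take $\delta$ so small that $L^2\le\varepsilon^{-\delta_0}$, and that $\varepsilon L^C\to0$ for each of the finitely many exponents $C$ below. Let $\pi_i$ be the probability density on $\mathbb B=\{|u|_\Sigma\le L\}$ proportional to

$$
\mathscr N(u;\Sigma\otimes a_i)\exp\Big(\sum_{k\le m}\varepsilon^kp_{k,i}(u)\Big).
$$

*Step 1: the estimate on $\mathbb B$.* Up to the normalisation of $\pi_{i-1}$ and a factor $1+O(\varepsilon^m)$, the value of $c_i\mathcal A_i\pi_{i-1}$ at $u'\in\mathbb B$ is

$$
\mathscr N(e_i;va_{i-1})\,\mathscr N(u';\Sigma\otimes a_{i-1})\;\mathbb E_i\big[\mathbf 1_{\mathbb B}(U)\,e^{p_{i-1}(U)+Q_i}\,\big|\,U'=u',\ e=e_i\big],
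$$

with the series truncated at order $m$.

The conditional mean of $U$ has $\Sigma$-norm at most $\varrho L+CR$, because $F^*$ is a contraction. Its conditional covariance is bounded. So $U\notin\mathbb B$ has conditional probability at most $e^{-cL^2}$.

On $\mathbb B$ the exponent is $O(\varepsilon L^C)$. Taylor's formula for the exponential and the logarithm then reproduces (C.1), with error $O(\varepsilon^{m+1}L^C)$. The first line of (C.1) identifies the dependence on $u'$. Integration over $u'\in\mathbb B$ and the second line identify the constant. Hence

$$
\mathcal A_i\pi_{i-1}=(1+O(\varepsilon^m))\,\pi_i\qquad\text{on }\mathbb B. \tag{D.1}
$$

The initial density is at least $(1-\varepsilon^m)\pi_0$. Positivity and (D.1) give the required lower bound.

*Step 2: the tails.* By (S2) and $c_i\ge e^{-CR^2}$, the operator $\mathcal A_i$ maps a probability measure to a density whose mass and supremum are both at most $e^{R^3}$.

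If $|u|\le cL$ with $c$ small, and $u'\notin\mathbb B$, then the increment satisfies $|w-\bar w|\ge cL$. Also $\pi_{i-1}(|u|>cL)\le e^{-c'L^2}$. Therefore

$$
\int_{\mathbb B^c}\mathcal A_i\pi_{i-1}\le e^{R^3-L^{c_0}}. \tag{D.2}
$$

Now consider $r$ consecutive steps from an arbitrary point. Label their states $u_0,\dots,u_r$ and their increments $w_j=u_j+Ke_j-Au_{j-1}$. Every $u_j$ has first block zero, and $O_A$ is invertible. Hence

$$
\sum_j|u_j|\le C\Big(R+\sum_j|w_j|\Big)\le C\Big(R+\sum_j|w_j-\bar w_j|+\varepsilon^2\sum_j|u_j|\Big).
$$

The last term can be absorbed on the left. Thus $|u_r|>L_1$ forces $|w_j-\bar w_j|\ge cL_1$ for some $j$.

Let $\mathcal A=\mathcal A_{i+r}\cdots\mathcal A_{i+1}$. By (S2), every probability measure $\mu$ satisfies

$$
\sup\mathcal A\mu\le e^{rR^3},\qquad \int_{|u|>L_1}\mathcal A\mu\le e^{rR^3-L_1^{c_0}}\le\tfrac12. \tag{D.3}
$$

*Step 3: the upper bound.* Let $\mu\ge0$ have mass at most $\eta$. By (D.1) and (D.2), $\mathcal A\pi_i$ is at most $(1+C\varepsilon^m)\pi_{i+r}$ plus a measure of mass $Ce^{rR^3-L_1^4}\le\eta/2$.

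On $\{|u|\le L_1\}$ we have $\pi_{i+r}\ge e^{-CL_1^2}$. So on this set (D.3) gives $\mathcal A\mu\le\eta e^{rR^3}\le\varepsilon^m\pi_{i+r}$. Outside it, $\mathcal A\mu$ has mass at most $\eta/2$. Consequently

$$
\mathcal A(\pi_i+\mu)\le(1+C\varepsilon^m)(\pi_{i+r}+\mu'),
$$

where $\mu'\ge0$ again has mass at most $\eta$.

The initial density is bounded by an expression of this form, so we can iterate over blocks of $r$ steps. A final incomplete block contributes a factor at most $1+C\varepsilon^m+C\eta e^{rR^3}$. This gives the upper bound. ∎

## E. Proofs for the Case Studies

**Proof of Corollary 2.** Here $z=(x_1,x_2,x_3+\beta\sin x_3)$, and

$$
a^{1/2}=1-\frac{\alpha\cos x_3}{1+\sigma\cos x_3},\qquad b=(1+\beta\cos x_3)V_3-\frac{\beta\sin x_3}{2(1+\sigma\cos x_3)^2},\qquad \Gamma=-\frac{\beta\sin x_3}{(1+\beta\cos x_3)^2}.
$$

The requirement on $b^\dagger$ defines $V_3\in C_p^\infty$, with linear growth. The true $Z$ is a stable Ornstein–Uhlenbeck process. Its law $\nu$ is a non-degenerate Gaussian law that does not depend on $\beta^\dagger$. Conditions (C1), (C2) and (C4) follow.

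At $z_3=0$ we have $b-b^\dagger=(\beta-\beta^\dagger)V_3(z_1,z_2,0)$. This is not identically zero for $\beta\ne\beta^\dagger$, so $\beta$ is identifiable.

Since $P^{\dagger\perp}=0$, Theorem 3 gives

$$
\mathscr K(\beta)=\int(b-b^\dagger)^2\,d\nu+\|\psi^\perp\|^2\int\Gamma^2\,d\nu,\qquad \psi(w)=\tfrac12\big((S^\circ)^{-1}w\big)_r\,w_r^2 .
$$

The seminorm does not depend on $z$. We check that it is positive.

In the frozen model, $\mathbb E[w_{-j}\,|\,\mathcal G_0]=\sum_{l=0}^jG_le_{l-j}$ for geometrically decaying vectors $G_l$. By (A.4), $\sum_lG_l=S^\circ\iota_r/(v\vartheta(1))$. Evaluate the cubic part of the polynomial $\mathcal I\psi^\perp$ at $e_j\equiv1$. The sum over $j$ telescopes to

$$
\psi\Big(\sum_lG_l\Big)=\tfrac12\big(v\vartheta(1)\big)^{-3}\ne0 .
$$

Hence $\|\psi^\perp\|>0$.

Finally, $\int\Gamma^2d\nu=\beta^2\mathsf k(\beta)$, where $\mathsf k$ is smooth, positive and independent of $\beta^\dagger$. The first term of $\mathscr K$ has zero derivative at $\beta^\dagger$. Thus $\mathscr K'(\beta^\dagger)\ne0$ for small $\beta^\dagger\ne0$, and the compact set of minimisers excludes $\beta^\dagger$. ∎

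**Proof of Corollary 3.** The first coordinate of the Euler skeleton is an $r$-fold partial sum of white noise, sampled every $M$ steps. On the fine grid, its normalised $r$-th difference at lag $M$ has transfer function $M^{1/2-r}\big((1-\zeta^M)/(1-\zeta)\big)^r$, up to a delay. Sub-sampling gives

$$
\varphi=\sum_{k=0}^{M-1}\left(\frac{\sin(\omega/2)}{M\sin\big((\omega+2\pi k)/(2M)\big)}\right)^{2r}=\sum_{k=0}^{M-1}\Big(\sum_{j\equiv k\ (\mathrm{mod}\ M)}\tau_j\Big)^r .
$$

The second equality uses $\sin^{-2}x=\sum_l(x+\pi l)^{-2}$. Since $r\ge2$, we get $\varphi>f$ for $\zeta\ne1$, and hence $\kappa<1$.

For $r=2$ we have $f=1-(1-\cos\omega)/3$ and $\varphi=1-(1-M^{-2})(1-\cos\omega)/3$, in agreement with [4]. Integration gives the formula in Section 4.4. ∎
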